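\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{array,booktabs,tabularx}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\calI}{\mathcal I}
\newcommand{\calN}{\mathcal N}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calR}{\mathcal R}
\newcommand{\calT}{\mathcal T}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\vx}{\mathbf x}
\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\newcommand{\vA}{\mathbf A}
\newcommand{\vI}{\mathbf I}
\newcommand{\vX}{\mathbf X}
\newcommand{\vzero}{\mathbf 0}
\newcommand{\vbeta}{{\bm\beta}}
\newcommand{\vphi}{{\bm\phi}}
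\newcommand{\vomega}{{\bm\omega}}
\newcommand{\vxi}{{\bm\xi}}
\newcommand{\vSigma}{{\bm\Sigma}}

\title{An Elementary Analysis of Smoothed Quantile Learning\\ with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolution smoothing and random features reduce kernel quantile regression to a smooth convex problem of moderate dimension. Chang, Wang, Lian and Zhou (2026) showed that the resulting estimator keeps the full-kernel rate. Analyses of such estimators usually rest on concentration of random operators and on localized empirical processes. We give a short, self-contained proof that uses neither. All probability bounds come from one lemma on Gaussian perturbations, which follows from the inequalities of Markov, Jensen and Cauchy--Schwarz. Convexity of the loss removes the perturbation, and the features are handled by letting each half of them correct the sampling error of the other half. We impose no additional assumption. The failure probability improves from $C\calN(\lambda)e^{-t}$, where $\calN(\lambda)$ is the effective dimension, to $8e^{-t}$. At a fixed confidence level, this saves a logarithmic factor in the number of features.
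\end{abstract}

\noindent\textbf{Keywords.} Convolution smoothing; Gaussian perturbation; quantile regression; random features.

\section{Introduction}
\label{sec:intro}

Kernel quantile regression (QR) estimates nonlinear conditional quantiles without moment assumptions on the response. Its loss is not differentiable, however, and it has one coefficient for each observation. Convolution smoothing \citep{fernandes2021,he2023} removes the first drawback, and random features (RFs) \citep{rahimi2007} remove the second. \citet{chang2026} combine the two to obtain an estimator that a network of agents can compute without pooling data. Their main result, Theorem~1 of that paper, shows that neither modification costs anything in statistical rate when the bandwidth and the number of features are chosen properly. That theorem is our subject. Their two other theorems concern algorithms for computing the estimator and are independent of it.

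A proof has two sources of randomness to control. First, the features replace the integral operator of the kernel by a random operator, whose regularization bias and effective dimension must be bounded. The established approach compares the two operators in all directions at once, using a Bernstein inequality for operators. Second, the estimator has no closed form, so the empirical loss must be controlled uniformly over a neighbourhood of the target. This is ordinarily done by symmetrization, contraction and Talagrand's inequality \citep{bartlett2005}.

We replace each step by an elementary observation. For the features, the operators need to be compared at only three vectors. Each of these depends on at most half of the features, so it is a fixed vector as far as the other half is concerned, and an ordinary sample mean suffices. For the observations, any convex function $\wh D$ satisfies
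\begin{equation}\label{eqn:midpoint}
\wh D(\vv)\ \ge\ 2\,\E_{\vxi}\wh D\Big(\frac{\vv+\vxi}{2}\Big)-\E_{\vxi}\wh D(\vxi)\,,
\end{equation}
where $\vxi$ is a Gaussian vector. Only Gaussian averages appear on the right. When $\wh D$ is the empirical loss, Markov's inequality and a change of variables control these averages for all $\vv$ in a ball simultaneously.

The closest earlier analyses are those of \citet{rudi2017}, who found the required number of features for ridge regression, and \citet{wang2024}, who treat the unsmoothed check loss with RFs. \citet{lian2022} studies kernel QR without RFs, and \citet{wang2026} extends the ridge theory to misspecified models and heavy tails. \citet{lanthaler2023} avoid random matrices and logarithmic factors for RF ridge regression, with rates that do not involve the effective dimension. Several of our ingredients are borrowed. Gaussian perturbation is the PAC-Bayesian method of \citet{audibert2011} and \citet{catoni2017}; the latter also apply it to means of random vectors. Approximating a fixed function by sampled features is Maurey's argument, as in \citet{rahimi2008}, and correcting a residual with a fresh batch is the idea of the golfing scheme of \citet{gross2011}. Rescaling a convex objective to a ball is standard; see, for example, \citet{chinot2020}. What we add is the use of \eqref{eqn:midpoint} and of the exchange between two halves to obtain the complete theorem from a single elementary lemma.

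Section~\ref{sec:method} defines the estimator. Section~\ref{sec:theory} states the theorem and compares the proof with existing ones. The proof is given in full in Appendices~\ref{app:gauss}--\ref{app:main}.

\emph{Notation.} We write $[L]=\{1,\ldots,L\}$, and $|\vv|$ for the Euclidean norm. The covariate $\vx$ has law $\mathbb P_X$ on $\mathcal X\subseteq\R^p$. The space $L^2=L^2(\mathbb P_X)$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$, and $\|\cdot\|_\infty$ is the essential supremum. Identity matrices and operators are $\vI$ and $\calI$, and $\preceq$ is the positive semidefinite order. The symbol $\E_{\vxi}$ integrates over $\vxi$ alone. Positive constants $c$ and $C$ may vary between occurrences, but depend only on the quantities $\kappa,M_0,M_1,\underline f,\bar f,l_0,\kappa_2,c_0$ of Section~\ref{sec:stat}. We write $a\lesssim b$ for $a\le Cb$.

\section{Smoothed Quantile Regression with Random Features}
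\label{sec:method}

Let $\{(\vx_i,y_i)\}_{i=1}^N$ be independent copies of $(\vx,y)$. For $\tau\in(0,1)$, let $f^\star(\vx)$ be the conditional $\tau$-th quantile of $y$, and put $\varepsilon=y-f^\star(\vx)$. Given a probability density $K$ and a bandwidth $h\ge0$, the check loss and its smoothed version are
$$
\rho_\tau(u)=u\{\tau-I(u<0)\}\quad\text{and}\quad \rho_{\tau,h}(u)=\int_{-\infty}^\infty\rho_\tau(u+hs)K(s)\,\mathrm ds\,.
$$
Both are convex and $1$-Lipschitz.

The kernel has the form $k(\vx,\vx')=\E_{\vomega}\{\phi(\vx,\vomega)\phi(\vx',\vomega)\}$. Let $\vomega_1,\ldots,\vomega_L$ be independent copies of $\vomega$, independent of the data, and set
$$
\vphi_L(\vx)=L^{-1/2}\big(\phi(\vx,\vomega_1),\ldots,\phi(\vx,\vomega_L)\big)^\top,\qquad f_{\vbeta}(\vx)=\vbeta^\top\vphi_L(\vx)\,.
$$
The estimator is $\hat f_{h,\rm RF}=f_{\wh\vbeta}$, where
\begin{equation}\label{eqn:estimator}
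\wh\vbeta=\arg\min_{\vbeta\in\R^L}\bigg\{\frac1N\sum_{i=1}^N\rho_{\tau,h}\big(y_i-f_{\vbeta}(\vx_i)\big)+\lambda|\vbeta|^2\bigg\}\,.
\end{equation}
In the reproducing kernel Hilbert space of $\tilde k(\vx,\vx')=\vphi_L(\vx)^\top\vphi_L(\vx')$, the norm of $f$ is the least $|\vbeta|$ with $f_{\vbeta}=f$. Hence $\hat f_{h,\rm RF}$ is the estimator in equation~(5) of \citet{chang2026}.

\section{Theoretical Analysis}
\label{sec:theory}

Write $\phi_{\vomega}=\phi(\cdot,\vomega)$. The integral operators of $k$ and $\tilde k$ on $L^2$ are
$$
\calT w=\E\{\langle\phi_{\vomega},w\rangle\phi_{\vomega}\}\quad\text{and}\quad
\wt\calT w=\frac1L\sum_{l=1}^L\langle\phi_{\vomega_l},w\rangle\phi_{\vomega_l}\,.
$$
Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $\calT$, with orthonormal eigenfunctions $e_j$. The resolvents and effective dimensions are
$$
\calR=(\calT+\lambda\calI)^{-1},\quad \wt\calR=(\wt\calT+\lambda\calI)^{-1},\quad
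\calN(\lambda)=\Tr(\calT\calR),\quad \wt\calN(\lambda)=\Tr(\wt\calT\wt\calR)\,.
$$

\subsection{Statistical Analysis in the RF Space}
\label{sec:stat}

We work under four conditions.

\begin{condition}[Bounded features]\label{cond:feature}
The map $\phi$ is jointly measurable, and $|\phi|\le\kappa$.
\end{condition}

\begin{condition}[Source condition]\label{cond:source}
There are $r\in[1/2,1]$ and $g^\star\in L^2$ such that $f^\star=\calT^rg^\star$ and $\|g^\star\|_2\le M_0$.
\end{condition}

These two conditions give $\mu_1\le\Tr(\calT)\le\kappa^2$. They also give $\|f^\star\|_\infty\lesssim1$, because $|\langle f^\star,w\rangle|\lesssim\langle w,\calT w\rangle^{1/2}\le\kappa\,\E|w(\vx)|$ for every $w\in L^2$.

\begin{condition}[Conditional density]\label{cond:density}
For almost every $\vx$, the conditional density of $\varepsilon$ is $l_0$-Lipschitz, is at most $\bar f$ on $\R$, and is at least $\underline f>0$ on $[-M_1,M_1]$, where $M_1>0$.
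\end{condition}

\begin{condition}[Smoothing kernel]\label{cond:kernel}
The density $K$ is symmetric and has a finite second moment $\kappa_2$.
\end{condition}

Like \citet[Section~4.1]{chang2026}, we consider values of $\lambda$ with $\calN(\lambda)\ge c_0$ for a fixed $c_0>0$. Since $\calN(\lambda)\le\kappa^2/\lambda$, this implies $\lambda\lesssim1$.

\begin{thm}\label{thm:main}
Let Conditions {\rm\ref{cond:feature}--\ref{cond:kernel}} hold, and let $\calN(\lambda)\ge c_0$ and $t\ge1$. If
$$
h^2\le\lambda^r,\qquad L\ge\max\big\{2,\ \lambda^{-1}\calN(\lambda)^{2r-1}t\big\},\qquad \lambda\ge\frac{\calN(\lambda)+t}{N}\,,
$$
then, with probability at least $1-8e^{-t}$ over the observations and the features,
$$
\|\hat f_{h,\rm RF}-f^\star\|_2^2\lesssim\lambda^{2r}+\frac{\calN(\lambda)+t}{N}\,.
$$
\end{thm}

Theorem~\ref{thm:main} contains Theorem~1 of \citet{chang2026}. Their Conditions~1--5 imply ours, their requirement $L\ge C\lambda^{-1}\calN(\lambda)^{2r-1}t$ with $C$ large implies our bound on $L$, and $8e^{-t}\le(8/c_0)\calN(\lambda)e^{-t}$. Their failure probability $C\calN(\lambda)e^{-t}$ is small only when $t$ is at least of order $\log\calN(\lambda)$, whereas here $t$ may stay fixed. For example, let $\mu_j\asymp j^{-\alpha}$ with $\alpha>1$, and take $\lambda$ to be a suitable multiple of $N^{-\alpha/(2r\alpha+1)}$. At any fixed confidence level, the rate $N^{-2r\alpha/(2r\alpha+1)}$ is then attained with $L\asymp N^{(\alpha+2r-1)/(2r\alpha+1)}$, with no logarithm in either expression. The choice $h=0$ is allowed, so the same holds for the unsmoothed estimator.

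\subsection{Comparison with Existing Proofs}

\citet{chang2026} place their proof in a separate supplement, which was not available to us. We therefore compare with the published methods for bounds of this form. \citet{rudi2017} control the features by an operator Bernstein inequality, an interpolation inequality for operator powers, and a perturbation bound for the effective dimension. \citet{wang2024} build on these estimates and use empirical processes to link the quantile estimator to an auxiliary ridge estimator; their rate carries a factor $\log^2N$. Table~\ref{t:compare} lists what replaces each tool. The appendices invoke no concentration inequality from the literature. Even the Bernstein inequality for vectors is derived, in a few lines, from Lemma~\ref{lem:gauss}.

\begin{table}[!ht]
\centering
\caption{Tools in the established approach and their replacements.}
\label{t:compare}
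\renewcommand{\arraystretch}{1.15}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Task & Established approach & This paper\\
\midrule
Comparing $\wt\calT$ with $\calT$ & Operator Bernstein inequality & Sample mean over half the features\\
Source exponent $r$ & Operator interpolation & Cutting one sum in two\\
Bounding $\wt\calN(\lambda)$ & Operator perturbation & One trace inequality\\
Empirical loss & Symmetrization, contraction, concentration of suprema & Gaussian shift and \eqref{eqn:midpoint}\\
\bottomrule
\end{tabularx}
\end{table}

\appendix

\section{Gaussian Perturbation}
\label{app:gauss}

\begin{lem}\label{lem:gauss}
Let $Z,Z_1,\ldots,Z_n$ be i.i.d., let $\vX=\vX(Z)\in\R^q$, and let $G$ be a measurable function with $|G(\vw,Z)|\le|\vw^\top\vX|$ for all $\vw\in\R^q$. Let $\vA$ be positive definite, and suppose that $|\vX|\le b$ and $\vX^\top\vA^{-1}\vX\le b^2$. Take $\vxi\sim\mathbf N(\vzero,\vA^{-1})$ independent of everything else, and put $\Delta(\vw)=n^{-1}\sum_{i=1}^nG(\vw,Z_i)-\E G(\vw,Z)$. Then, with probability at least $1-e^{-t}$, simultaneously for all $|\vv|\le1$,
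$$
\E_{\vxi}\Delta(\vv+\vxi)\le C(b)\,\E\big\{(\vv^\top\vX)^2+\vX^\top\vA^{-1}\vX\big\}+\frac{\vv^\top\vA\vv/2+t}{n}\,,
$$
where $C(b)$ depends only on $b$.
\end{lem}

\begin{proof}
Put $\Lambda(\vw)=\log\E e^{G(\vw,Z)}$ and $U(\vw)=\sum_{i=1}^nG(\vw,Z_i)-n\Lambda(\vw)$. Then $\E e^{U(\vw)}=1$ for each $\vw$. By Fubini's theorem and Markov's inequality, $\E_{\vxi}e^{U(\vxi)}\le e^t$ with probability at least $1-e^{-t}$. On this event, shifting the Gaussian density by $\vv$ and applying Jensen's inequality gives, for every $\vv$,
$$
t\ge\log\E_{\vxi}\exp\big\{U(\vv+\vxi)-\vv^\top\vA\vxi-\vv^\top\vA\vv/2\big\}\ge\E_{\vxi}U(\vv+\vxi)-\vv^\top\vA\vv/2\,.
$$
Since $\log s\le s-1$ and $e^s-1\le s+s^2e^{|s|}$,
$$
\Delta(\vw)-U(\vw)/n=\Lambda(\vw)-\E G(\vw,Z)\le\E\big\{(\vw^\top\vX)^2e^{|\vw^\top\vX|}\big\}\,.
$$
It remains to average the right side over $\vw=\vv+\vxi$. Given $Z$, the variable $Y=(\vv+\vxi)^\top\vX$ is normal, and its absolute mean and standard deviation are at most $b$. Thus $\E_{\vxi}Y^4\le3(\E_{\vxi}Y^2)^2$ and $\E_{\vxi}e^{2|Y|}\le2e^{2b+2b^2}$. By Cauchy--Schwarz, $\E_{\vxi}(Y^2e^{|Y|})\le C(b)\,\E_{\vxi}Y^2=C(b)\{(\vv^\top\vX)^2+\vX^\top\vA^{-1}\vX\}$.
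\end{proof}

The linear case is a classical inequality \citep{pinelis1986}.

\begin{lem}\label{lem:mean}
Let $Y,Y_1,\ldots,Y_n$ be i.i.d.\ in a separable Hilbert space, with $\|Y\|\le B$ and $\E\|Y\|^2\le\sigma^2$. For $t\ge1$, with probability at least $1-e^{-t}$, their average $\bar Y$ satisfies
$$
\|\bar Y-\E Y\|\lesssim\sigma\sqrt{t/n}+Bt/n\,.
$$
\end{lem}

\begin{proof}
In $\R^q$, let $\eta=\min\{B^{-1},\sigma^{-1}\sqrt{t/n}\}$ and apply Lemma~\ref{lem:gauss} with $\vX=\eta Y$, $G=\vw^\top\vX$, $\vA=\vI$ and $b=1$. Maximizing over $\vv$ gives $\eta\|\bar Y-\E Y\|\lesssim\eta^2\sigma^2+t/n$; now divide by $\eta$. In general, apply this to the first $q$ coordinates and let $q\to\infty$, noting that the events decrease with $q$.
\end{proof}

\section{Random Feature Approximation}
\label{app:rf}

From now on the assumptions of Theorem~\ref{thm:main} are in force, and we abbreviate $\calN=\calN(\lambda)$ and $\wt\calN=\wt\calN(\lambda)$. The condition on $L$ gives
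\begin{equation}\label{eqn:L}
t/L\le\lambda\calN^{1-2r}\lesssim\lambda\,.
\end{equation}
Split $[L]$ into two fixed halves, each of size at least $L/3$. Define $\wt\calT_1$ and $\wt\calT_2$ like $\wt\calT$, but averaging over one half only. Then $\wt\calT$ is a convex combination of the two, and $\wt\calT_a\preceq3\wt\calT$ for $a=1,2$.

\begin{lem}\label{lem:half}
If $z\in L^2$ depends only on the features in one half, then $\|\wt\calR^{1/2}z\|_2\lesssim\|\calR^{1/2}z\|_2$ with probability at least $1-e^{-t}$.
\end{lem}

\begin{proof}
Say $z$ depends on the first half, and condition on that half. Put $w=\calR z$ and $s=\|\calR^{1/2}z\|_2$, so that $s^2=\langle w,\calT w\rangle+\lambda\|w\|_2^2$. The vector $Y=\langle\phi_{\vomega},w\rangle\phi_{\vomega}$ satisfies $\|Y\|_2\le\kappa^2s/\sqrt\lambda$ and $\E\|Y\|_2^2\le\kappa^2s^2$. By Lemma~\ref{lem:mean} and \eqref{eqn:L}, with probability at least $1-e^{-t}$, the error $\zeta=(\calT-\wt\calT_2)w$ has $\|\zeta\|_2\lesssim s\sqrt\lambda$. Then
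$$
z=(\wt\calT_2+\lambda\calI)w+\zeta\quad\text{and}\quad\langle w,(\wt\calT_2+\lambda\calI)w\rangle=s^2-\langle w,\zeta\rangle\lesssim s^2\,.
$$
Cauchy--Schwarz, applied to each of the two terms of $z$, gives for every $g\in L^2$
$$
\langle z,g\rangle\lesssim s\,\langle g,(\wt\calT_2+\lambda\calI)g\rangle^{1/2}\lesssim s\,\langle g,(\wt\calT+\lambda\calI)g\rangle^{1/2}\,.
$$
Take $g=\wt\calR z$.
\end{proof}

\begin{lem}\label{lem:rf}
With probability at least $1-6e^{-t}$,
$$
{\rm(a)}\ \ \|\wt\calR^{1/2}f^\star\|_2\lesssim1\,,\qquad
{\rm(b)}\ \ \|\wt\calR f^\star\|_2\lesssim\lambda^{r-1}\,,\qquad
{\rm(c)}\ \ \wt\calN\lesssim\calN\,.
$$
\end{lem}

\begin{proof}
We use Lemmas~\ref{lem:mean} and~\ref{lem:half} three times each. The leverage function $\ell(\vomega)=\|\calR^{1/2}\phi_{\vomega}\|_2^2$ \citep{bach2017} satisfies $\ell\le\kappa^2/\lambda$ and $\E\ell=\calN$.

(a) Apply Lemma~\ref{lem:half} to $z=f^\star$, for which $\|\calR^{1/2}f^\star\|_2^2\le M_0^2\mu_1^{2r-1}\lesssim1$.

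(b) Let $u=\calR f^\star=\sum_j\mu_j^r(\mu_j+\lambda)^{-1}\langle g^\star,e_j\rangle e_j$, so that $\|u\|_2\le M_0\lambda^{r-1}$. The vector $Y=\langle\phi_{\vomega},u\rangle\calR^{1/2}\phi_{\vomega}$ then satisfies $\|Y\|_2\lesssim\lambda^{r-3/2}$. Write $u=u'+u''$, where $u'$ collects the terms with $\mu_j>\lambda\calN$. Termwise, $\|u'\|_2^2\le M_0^2(\lambda\calN)^{2r-2}$ and $\langle u'',\calT u''\rangle\le M_0^2(\lambda\calN)^{2r-1}$. Therefore
$$
\E\|Y\|_2^2=\E\{\ell(\vomega)\langle\phi_{\vomega},u\rangle^2\}\le2\kappa^2\calN\|u'\|_2^2+\frac{2\kappa^2}{\lambda}\langle u'',\calT u''\rangle\lesssim\lambda^{2r-2}\calN^{2r-1}\,.
$$
For $a=1,2$, the error $z_a=(\calT-\wt\calT_a)u$ depends on one half only. Lemma~\ref{lem:half}, Lemma~\ref{lem:mean} and \eqref{eqn:L} give, in that order,
$$
\|\wt\calR^{1/2}z_a\|_2\lesssim\|\calR^{1/2}z_a\|_2\lesssim\lambda^{r-1}\sqrt{\calN^{2r-1}t/L}+\lambda^{r-3/2}\,t/L\lesssim\lambda^{r-1/2}\,.
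$$
Hence $\|\wt\calR z_a\|_2\lesssim\lambda^{r-1}$. This proves (b), because $\wt\calR f^\star=u+\wt\calR(\calT-\wt\calT)u$, and $(\calT-\wt\calT)u$ is a convex combination of $z_1$ and $z_2$.

(c) We have $\calI=\calT\calR+\lambda\calR$, $\wt\calT\wt\calR\preceq\calI$ and $\lambda\wt\calT\wt\calR\preceq\wt\calT$. Hence
$$
\wt\calN=\Tr(\wt\calT\wt\calR\,\calT\calR)+\Tr(\lambda\wt\calT\wt\calR\,\calR)\le\calN+\Tr(\wt\calT\calR)=\calN+\frac1L\sum_{l=1}^L\ell(\vomega_l)\,.
$$
Since $\E\ell^2\le\kappa^2\calN/\lambda$, Lemma~\ref{lem:mean} and \eqref{eqn:L} bound the last average by $\calN+C(\sqrt{\calN}+1)\lesssim\calN$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Condition on features for which Lemma~\ref{lem:rf}(a)--(c) hold. Put $\delta^2=\lambda^{2r}+(\calN+t)/N$. The assumptions and (c) give
$$
h^2\le\delta,\qquad \delta^2\lesssim\lambda,\qquad N\lambda\ge1,\qquad(\wt\calN+t)/N\lesssim\delta^2\,.
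$$

\emph{Step 1: a reference point.} Let $\Phi:\R^L\to L^2$ be the map $\vbeta\mapsto f_{\vbeta}$, and let $\vSigma=\Phi^*\Phi$. Then $\|f_{\vbeta}\|_2^2=\vbeta^\top\vSigma\vbeta$ and $\|f_{\vbeta}\|_\infty\le\kappa|\vbeta|$. Since $\Phi\Phi^*=\wt\calT$, we also have $\Tr\{\vSigma(\vSigma+\lambda\vI)^{-1}\}=\wt\calN$. Set
$$
\vbeta_0=\Phi^*\wt\calR f^\star\quad\text{and}\quad g_0=f_{\vbeta_0}-f^\star=-\lambda\wt\calR f^\star\,.
$$
By (a), $|\vbeta_0|\le\|\wt\calR^{1/2}f^\star\|_2\lesssim1$. Together with $\|f^\star\|_\infty\lesssim1$ and (b), this yields
\begin{equation}\label{eqn:ref}
\|g_0\|_\infty\lesssim1,\qquad\|g_0\|_2\lesssim\delta,\qquad|\lambda\vbeta_0^\top\vv|=|\langle g_0,f_{\vv}\rangle|\lesssim\delta\|f_{\vv}\|_2\quad\text{for all }\vv\in\R^L\,.
\end{equation}
For $Z=(\vx,y)$, define
$$
d(\vw,Z)=\rho_{\tau,h}\big(y-f_{\vbeta_0+\vw}(\vx)\big)-\rho_{\tau,h}\big(y-f_{\vbeta_0}(\vx)\big)\,.
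$$
This is convex in $\vw$, and $|d(\vw,Z)|\le|\vw^\top\vphi_L(\vx)|$. Let $D(\vw)$ be its expectation and $\wh D(\vw)$ its sample average.

\medskip
\emph{Step 2: the population loss.} For $g\in L^2$, let $\calQ(g)=\E\{\rho_{\tau,h}(\varepsilon-g(\vx))-\rho_{\tau,h}(\varepsilon)\}$. Let $F_{\vx}$ be the conditional distribution function of $\varepsilon$, so that $F_{\vx}(0)=\tau$, and let $V$ have density $K$. The identity $\rho_\tau(u-a)-\rho_\tau(u)=\int_0^a\{I(u\le s)-\tau\}\,\mathrm ds$ \citep{knight1998} gives
$$
\calQ(g)=\E\int_0^{g(\vx)}\big\{\E_VF_{\vx}(s-hV)-F_{\vx}(0)\big\}\,\mathrm ds\,.
$$
Since $\E V=0$, Taylor's formula gives $|\E_VF_{\vx}(s-hV)-F_{\vx}(s)|\le l_0\kappa_2h^2/2\lesssim\delta$. By Condition~\ref{cond:density}, the ratio $\{F_{\vx}(s)-F_{\vx}(0)\}/s$ lies between $\underline f\min(1,M_1/|s|)$ and $\bar f$. It follows that
$$
\tfrac12\underline f\min\{1,M_1/\|g\|_\infty\}\,\|g\|_2^2-C\delta\|g\|_2\le\calQ(g)\le\tfrac12\bar f\|g\|_2^2+C\delta\|g\|_2\,.
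$$
Now $D(\vw)=\calQ(g_0+f_{\vw})-\calQ(g_0)$, and $\|g_0+f_{\vw}\|_\infty\lesssim1$ when $|\vw|\le1$. By \eqref{eqn:ref} and Young's inequality,
\begin{equation}\label{eqn:pop}
D(\vw)\le C(\|f_{\vw}\|_2^2+\delta^2)\ \ \text{for all }\vw,\qquad D(\vw)\ge c\|f_{\vw}\|_2^2-C\delta^2\ \ \text{for }|\vw|\le1\,.
\end{equation}

\medskip
\emph{Step 3: the empirical loss.} Let $\eta\in(0,1]$ be a constant to be chosen. We apply Lemma~\ref{lem:gauss} with
$$
n=N,\qquad\vX=\eta\vphi_L(\vx),\qquad\vA=\eta^2N(\vSigma+\lambda\vI),\qquad b=\kappa\,,
$$
which is allowed because $\vX^\top\vA^{-1}\vX\le\kappa^2/(N\lambda)\le\kappa^2$. Here $\E(\vv^\top\vX)^2=\eta^2\|f_{\vv}\|_2^2$ and $\E(\vX^\top\vA^{-1}\vX)=\wt\calN/N$. Use the lemma once with $G(\vw,Z)=-2\eta\,d(\vw/2,Z)$, and once with $G(\vw,Z)=\eta\,d(\vw,Z)$ at $\vv=\vzero$. With probability at least $1-2e^{-t}$, for all $|\vv|\le1$,
$$
2\,\E_{\vxi}(D-\wh D)\Big(\frac{\vv+\vxi}2\Big)\le C\eta\big(\|f_{\vv}\|_2^2+\lambda|\vv|^2\big)+\frac{C\delta^2}{\eta}\,,\qquad
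\E_{\vxi}(\wh D-D)(\vxi)\le\frac{C\delta^2}{\eta}\,.
$$
These bounds let us replace $\wh D$ by $D$ on the right of \eqref{eqn:midpoint}. Jensen's inequality gives $\E_{\vxi}D((\vv+\vxi)/2)\ge D(\vv/2)$, and $\E_{\vxi}\|f_{\vxi}\|_2^2=\Tr(\vSigma\vA^{-1})=\wt\calN/(\eta^2N)$. Hence \eqref{eqn:pop} yields
$$
\wh D(\vv)\ge c_1\|f_{\vv}\|_2^2-C_1\eta\big(\|f_{\vv}\|_2^2+\lambda|\vv|^2\big)-C_1\delta^2/\eta^2\,,
$$
with constants $c_1$ and $C_1$ that do not depend on $\eta$. Choose $\eta=\min\{1,c_1/(2C_1),1/(2C_1)\}$, and put $H(\vv)=\wh D(\vv)+2\lambda\vbeta_0^\top\vv$. By the last bound in \eqref{eqn:ref} and Young's inequality,
\begin{equation}\label{eqn:ball}
H(\vv)\ge\frac{c_1}4\|f_{\vv}\|_2^2-\frac\lambda2|\vv|^2-C\delta^2\quad\text{for all }|\vv|\le1\,.
\end{equation}

\medskip
\emph{Step 4: rescaling.} Let $\wh\vv=\wh\vbeta-\vbeta_0$. Comparing the objective in \eqref{eqn:estimator} at $\wh\vbeta$ and at $\vbeta_0$ gives $H(\wh\vv)\le-\lambda|\wh\vv|^2$. Put $m=\max(1,|\wh\vv|)$ and $\vv=\wh\vv/m$. Since $H$ is convex and $H(\vzero)=0$, we have $H(\vv)\le H(\wh\vv)/m\le-m\lambda|\vv|^2$. Then \eqref{eqn:ball} gives
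$$
\frac{c_1}4\|f_{\vv}\|_2^2+\Big(m-\frac12\Big)\lambda|\vv|^2\le C\delta^2\,.
$$
In particular, $\|f_{\vv}\|_2\lesssim\delta$. If $m>1$, then $|\vv|=1$, and so $m\le1/2+C\delta^2/\lambda$. In either case $m\lesssim1$, and therefore
$$
\|\hat f_{h,\rm RF}-f^\star\|_2\le m\|f_{\vv}\|_2+\|g_0\|_2\lesssim\delta\,.
$$
The exceptional events have total probability at most $6e^{-t}+2e^{-t}=8e^{-t}$. \qed

\end{document}
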